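\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dint}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Numerical integration below the quadratic bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the expectation of a bounded function with respect to a
non-normalized log-concave density on $\R^d$ with inner radius $r$ and outer
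radius $R$. Rudolf showed that about $(dR/r)^2\eps^{-2}$ hit-and-run steps give
the error $\eps$. Later samplers reduce the dependence on $R/r$, but their worst
case bounds are still at least $d^2\eps^{-2}$. We prove that, on the same classes
and up to logarithmic factors,
\[
 (dR/r)^2+(dR/r)^{4/3+o(1)}\,\eps^{-2}
\]
function values suffice. The proof rests on a new estimate, with optimal
exponent, of the perimeter of a log-concave density in isotropic position.
\end{abstract}

\section{Introduction and results}\label{sec:intro}

Let $\rho\colon\R^d\to\R_+$ be an integrable log-concave function with support
$K$, and let $\pi_\rho$ be the probability measure whose density is proportional
to $\rho$. Posterior means in statistics and thermal averages in physics are
quantities of the type
\[
 A(f,\rho)=\int_K f(x)\,\pi_\rho(\mathrm{d}x)
 =\frac{\int_K f(x)\rho(x)\dint x}{\int_K\rho(x)\dint x}.
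\]
We ask how many values of $f$ and $\rho$ are needed to approximate $A(f,\rho)$
when $\|f\|_\infty\le1$ and the denominator is unknown.

\medskip
\emph{Error criterion and cost.}
A randomized algorithm $M$ has the error
\[
 e(M(f,\rho))=\bigl(\E\,|M(f,\rho)-A(f,\rho)|^2\bigr)^{1/2}.
\]
We charge one unit for a value of $f$ or $\rho$ and, as in \cite{Ru}, one unit
for a step of the hit-and-run algorithm. We also give a version of our result in
which only function values are used. By $t_{\eps,\kappa}$ we denote the minimal
cost at which the error $\eps$ can be guaranteed on the class under
consideration.

\medskip
\emph{Tractability.}
Extending work of Math\'e and Novak \cite{MN}, Rudolf \cite{Ru} introduced two
classes $\mathcal U_{r,R,\kappa}\subset\mathcal V_{r,R,\kappa}$ of log-concave
densities. The large level sets of these densities contain a ball of radius $r$.
The number $R$ bounds the support in the first class and the spread in mean
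square in the second. The number $\kappa$, which may be huge, measures the quality
of an initial distribution. Throughout we put
\[
 D=dR/r,\qquad p=3\ \text{ for }\mathcal U_{r,R,\kappa},\qquad
 p=5\ \text{ for }\mathcal V_{r,R,\kappa},
\]
and assume $D\ge3$. By averaging the end points of about $\eps^{-2}$ independent
hit-and-run chains, Rudolf \cite[Theorems~4 and~5]{Ru} obtained
\begin{equation}\label{eq:old}
 t_{\eps,\kappa}=\mathcal O\bigl(D^2[\log D]^2\,\eps^{-2}\,
 [\log\eps^{-1}]^p\,[\log\kappa]^p\bigr).
\end{equation}
Thus the problem is tractable with respect to $\kappa$: the cost is polynomial in
$d$, $\eps^{-1}$ and $\log\kappa$.

\medskip
We now describe our result and the plan of the proof. The letters $c,C$ denote
positive absolute constants which may change from line to line. The same applies
to the constant in
\[
 \omega_d=\exp\bigl(C\sqrt{L\log L}\bigr)=d^{o(1)},\qquad
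 \text{where } L=\log(d+15).
\]
In Theorem~\ref{thm:main} we prove, under the same assumptions as for
\eqref{eq:old}, that
\begin{equation}\label{eq:new}
 t_{\eps,\kappa}=\mathcal O\Bigl(D^2[\log D]^8[\log\kappa]^p\log\eps^{-1}
 +\min\{\omega_dD^{4/3},d^2\}\,[\log D]^6\,\eps^{-2}[\log\eps^{-1}]^3\Bigr).
\end{equation}
Up to logarithms, the first term is the cost of a single one of the chains in
\eqref{eq:old}. In the second term the exponent of $D$ drops from $2$ to
$4/3+o(1)$, and $\kappa$ does not appear.

Section~\ref{sec:mc} contains two error bounds for stationary Markov chains.
Section~\ref{sec:dens} contains the main new ingredient. We show that a density
from $\mathcal V_{r,R,\kappa}$, once it is put into isotropic position, has
perimeter at most $\omega_dD^{2/3}$. The idea is to single out the $k$ directions
of largest variance. The other directions contribute $\mathcal O(D/\sqrt k)$ by an
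elementary argument. By Theorem~\ref{thm:sub}, the $k$ exceptional directions add
only about $k$, and we choose $k\approx D^{2/3}$. In Section~\ref{sec:alg} we
study a Markov chain whose relaxation time is about the square of this perimeter.
In Section~\ref{sec:main} we combine it with a rough estimate of the covariance
matrix and prove \eqref{eq:new}.

Log-concave sampling has been improved considerably since \cite{Ru}. In this
paragraph we ignore logarithms and write $\Sigma$ for the covariance matrix of
$\pi_\rho$. From a warm start, the In-and-Out algorithm of Kook, Vempala and Zhang
\cite{KVZ} needs $d^2\|\Sigma\|/r^2$ function values per sample; see Kook and
Vempala \cite{KV25,KV26a} for general log-concave densities. For uniform
distributions hit-and-run has the same relaxation time \cite{KV26b}. Liu, Peng,
Stepin and Tang \cite{LPST} obtained $d^2\max\{1,\|\Sigma\|/r^2\}^{1/2}$. Given the
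center of an inner ball, they also reach an almost isotropic position with $d^3$
function values, which leads to the cost $d^3+d^2\eps^{-2}$ for integration. On
the classes above none of these bounds falls below $d^2$ per sample, even if $R/r$
is constant and affine transformations are free. Indeed, the cylinder
$B_{d-1}\times[-1,1]$, where $B_d$ is the Euclidean unit ball of $\R^d$, has
$R/r=\sqrt2$, while each of its affine images has $\|\Sigma\|/r^2\ge1/3$.

To our knowledge, \eqref{eq:new} is the first bound for these classes in which the
coefficient of $\eps^{-2}$ is subquadratic in $d$. The gain is a power of $d$
whenever $R/r\le d^{1/2-\alpha}$ for a fixed $\alpha>0$, and it is $d^{2/3-o(1)}$
for constant $R/r$. There is no gain for constant $\eps$, and none over
\cite{LPST} for $R/r\ge\sqrt d$. An example shows that the exponent $2/3$ of the
perimeter bound is optimal. It also shows that an exponent below $4/3$ in
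\eqref{eq:new} would give a subquadratic coefficient for \emph{all} isotropic
convex bodies. We do not prove a lower bound for $t_{\eps,\kappa}$.

\section{Markov chains and two error bounds}\label{sec:mc}

Let $P$ be a transition kernel which is reversible with respect to a probability
measure $\mu$. We write $\mu$ also for the operator $f\mapsto\int f\dint\mu$ on
$L_2(\mu)$ and put $\gap(P)=1-\|P-\mu\|_{L_2\to L_2}$. Let $Z_1,Z_2,\dots$ be a
Markov chain with kernel $P$ and initial distribution $\mu$. The covariance of
$f(Z_i)$ and $f(Z_j)$ is at most $(1-\gap(P))^{|i-j|}\|f\|_\infty^2$. Summation
gives the standard bound
\begin{equation}\label{eq:var}
 \E\,\Bigl|\frac1n\sum_{j=1}^nf(Z_j)-\int f\dint\mu\Bigr|^2
 \le\frac{2\|f\|_\infty^2}{n\gap(P)}.
\end{equation}

The second bound concerns the covariance matrix and is meant for sample sizes far
below the dimension. Two-sided estimates of this kind are in \cite{KZ,LPST}. We
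need only one side, which has a short proof by Gaussian averaging, a device used
by Oliveira \cite{Ol} for independent samples. We write $\preceq$ for the order of
positive semidefinite matrices and fix $C_0=16e^{20}$.

\begin{lemma}\label{lem:cov}
Let $\gap(P)\ge1-e^{-10}$. Let $X_j=\psi(Z_j)\in\R^d$ have a log-concave density
with covariance matrix $\Sigma$, where $\tr\Sigma\le4R^2$. For $\beta\in(0,1)$ put
$\bar X=\frac1n\sum_{j=1}^nX_j$ and
\begin{equation}\label{eq:H}
 H=\frac1n\sum_{j=1}^n(X_j-\bar X)(X_j-\bar X)^T+\frac{4R^2}{\beta n}\,I.
\end{equation}
Then $\Sigma\preceq C_0H$ with probability at least $1-2\beta$.
\end{lemma}

\begin{proof}
After a translation and a scaling we have $\E X_j=0$ and $4R^2=\beta$. If
$n\le1/\beta$, then $\Sigma\preceq I/n\preceq H$. So let $n>1/\beta$. Put
$M=2e^{10}$ and $|u|_\Sigma^2=u^T\Sigma u$. Let $\gamma$ be the standard Gaussian
measure on $\R^d\times\R$, and for $w=(u,b)$ define
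\[
 Q(w)=\sum_{j=1}^n(\ip u{X_j}+b)^2,\qquad
 \Xi=\int\ind\{|u|_\Sigma\ge M\}\,e^{-Q(w)}\,\gamma(\mathrm{d}w).
\]
Fix $w$ with $|u|_\Sigma\ge M$ and let $\varphi=\exp(-(\ip u\psi+b)^2)$. The
density of $\ip u{X_j}$ is at most $1/M$, see (F1) in Section~\ref{sec:dens}, so
$\int\varphi\dint\mu\le\sqrt\pi/M$. Hence the operator
$\sqrt\varphi\,P\sqrt\varphi$ has norm at most $\sqrt\pi/M+e^{-10}\le e^{-9}$, and
\[
 \E\,e^{-Q(w)}=\bigl\langle\sqrt\varphi,
 (\sqrt\varphi\,P\sqrt\varphi)^{n-1}\sqrt\varphi\bigr\rangle_{L_2(\mu)}\le e^{-9n}.
\]
By Markov's inequality, with probability at least $1-\beta-e^{-n}\ge1-2\beta$ we
have
\begin{equation}\label{eq:event}
 \sum_{j=1}^n|X_j|^2\le n\qquad\text{and}\qquad\Xi\le e^{-8n}.
\end{equation}

Assume \eqref{eq:event}, and suppose that $u_0^THu_0=1$ and $|u_0|_\Sigma\ge2M$ for
some $u_0$. Put $w_0=(u_0,-\ip{u_0}{\bar X})$. Since $|\bar X|\le1$, we have
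$Q(w_0)+|w_0|^2/2\le n\,u_0^THu_0=n$. The symmetric set
$\Omega=\{w:|u|_\Sigma\le M,\ Q(w)\le4n\}$ has $\gamma(\Omega)\ge1/4$, because
$\int Q\dint\gamma\le2n$ and $\int|u|_\Sigma^2\dint\gamma\le1$. Expanding the
quadratic form $Q+|\cdot|^2/2$ around $w_0$ and using the symmetry of $\Omega$, we
get
\[
 \Xi\ge\int_{w_0+\Omega}e^{-Q}\dint\gamma
 \ge e^{-Q(w_0)-|w_0|^2/2}\int_\Omega e^{-Q}\dint\gamma\ge\tfrac14e^{-5n}.
\]
This contradicts \eqref{eq:event}. Hence $\Sigma\preceq4M^2H=C_0H$.
\end{proof}

\section{Densities and their perimeter}\label{sec:dens}

We recall the classes of \cite{Ru}. Let $0<r\le R$ and $\kappa\ge3$, and let $\rho$
be positive on $K$ and zero elsewhere. Then $\rho\in\mathcal U_{r,R,\kappa}$ if the
following hold.
\begin{enumerate}[(a)]
\item The function $\rho$ is log-concave.
\item $K\subset RB_d$.
\item We can sample uniformly from a set $G\subset K$ with
 $\int_K\rho(x)\dint x\le\kappa\vol_d(G)\inf_G\rho$.
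\item Each level set $\{\rho\ge s\}$ of $\pi_\rho$-measure at least $1/8$ contains
 a ball of radius $r$.
\end{enumerate}
The larger class $\mathcal V_{r,R,\kappa}$ is obtained by replacing (b) with
\begin{enumerate}
\item[(b$'$)] The covariance matrix $\Sigma$ of $\pi_\rho$ satisfies
 $\tr\Sigma\le4R^2$.
\end{enumerate}

Our algorithms are not affected by a constant factor in $\rho$. In the analysis we
therefore assume that $\rho=e^{-V}$ is a probability density. We let $X$ have
distribution $\pi_\rho$, and $\xi,\xi'$ are independent standard Gaussian vectors.
The density is isotropic if $\E X=0$ and $\Sigma=I$. Besides the
Pr\'ekopa--Leindler inequality, we use the following facts about log-concave
densities.
\begin{enumerate}
\item[(F1)] On $\R$, a density with variance $\sigma^2$ is bounded by $1/\sigma$
 and has mass at least $1/e$ on each side of its mean \cite[Section~5]{LV07}.
\item[(F2)] $\E V(X)\le\inf V+d$ and $\Var V(X)\le d$, see \cite{FMW}.
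\item[(F3)] $\Var g(X)\le CL\|\Sigma\|\,\E|\nabla g(X)|^2$ for locally Lipschitz
 $g$ \cite{Kl}. The factor $L$ can be removed \cite{BKL}, but we do not need this.
\item[(F4)] Let $\nabla^2V\succeq H\succ0$, and let $g$ be Lipschitz with
 $|H^{-1/2}\nabla g|\le\sigma$ and $\E g(X)=0$. Then $\E g(X)^2\le\sigma^2$ and
 $\E e^{sg(X)}\le e^{s^2\sigma^2/2}$ for all $s\in\R$ \cite[Chapter~5]{BGL}.
\item[(F5)] If $\rho$ is isotropic and $F\colon\R^d\to\R_+$ is convex and
 positively homogeneous, then $\E F(X)\ge cL^{-1}\E F(\xi)$
 \cite[Theorem~1.5]{BK}.
\item[(F6)] There is $t_0=cL^{-2}\le1$ such that, for isotropic $\rho$, the
 conditional covariance matrix of $X$ given $t_0X+\sqrt{t_0}\,\xi$ is
 $\succeq I/2$ with probability at least $0.99$
 \cite[Proposition~2.3 and (44)]{BK}.
\end{enumerate}
In \cite{BK}, (F6) is stated for compact support. The general case follows by
restricting $\rho$ to large balls and restoring isotropy: the laws of the
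observation converge in total variation and the conditional covariance matrices
converge pointwise. For $d=1$ one adds an independent coordinate in (F5) and (F6).

A log-concave density has bounded variation, that is, $\nabla\rho$ is a finite
vector measure. For $H\succeq0$ and $h\in\R^d$ we define
\[
 \per(H)=\per_\rho(H)=\int|H^{1/2}\nabla\rho|,\qquad
 \|h\|_\rho=\int|\ip h{\nabla\rho}|.
\]
If $V$ is finite, then $\per(H)=\E|H^{1/2}\nabla V(X)|$. For a uniform
distribution, $\per(I)$ is the ratio of surface area and volume. The number
$\per(\Sigma)$ equals $\per(I)$ for the isotropic image of $\rho$.

As a function of $H$ the perimeter is monotone, concave, subadditive and
homogeneous of degree $1/2$. As a function of $\rho$ it is lower semicontinuous in
$L_1$ and is not increased by convolution with a probability measure. Moreover,
\begin{equation}\label{eq:shift}
 \int|\rho(x+h)-\rho(x)|\dint x\le\|h\|_\rho,\qquad
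 \E\|H^{1/2}\xi\|_\rho=\sqrt{2/\pi}\,\per(H).
\end{equation}

We begin with the functional form of the classical bound for the surface area in
terms of the inradius. For the isotropic case see also \cite{EGT}.

\begin{lemma}\label{lem:inr}
If $\rho\in\mathcal V_{r,R,\kappa}$, then $\per(I)\le11d/r$ and
$\per(\Sigma)\le44d$.
\end{lemma}

\begin{proof}
Let $K'=\{V\le\inf V+10d\}$. We claim that $z+H^{1/2}B_d\subset K'$ implies
$\per(H)\le11d$. If $V$ is Lipschitz, then convexity gives
\[
 |H^{1/2}\nabla V(x)|\le10d+\ip{\nabla V(x)}{x-z}
\]
for almost all $x$, and $\E\ip{\nabla V(X)}{X-z}=d$ by partial integration. In
general we apply this to $V_j(x)=\inf_y\{V(y)+j|x-y|\}$. These functions are convex
and Lipschitz, have the same infimum as $V$ and increase to $V$ almost everywhere.
The claim follows by lower semicontinuity.

By (F2) we have $\pi_\rho(K')\ge0.9$, so (d) allows $H=r^2I$. By (F1), a
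half-space $\{x:\ip u{x-\E X}\le\frac14(u^T\Sigma u)^{1/2}\}$ has measure at most
$1-1/e+1/4<0.9$. Since $K'$ is convex, it contains $\E X+\frac14\Sigma^{1/2}B_d$.
This allows $H=\Sigma/16$.
\end{proof}

For smooth $V$ let
\[
 \Delta(z,x)=V(z)-V(x)-\ip{\nabla V(x)}{z-x}\ge0.
\]
The next lemma is a version for sets of a known transport inequality
\cite{BL,CE}.

\begin{lemma}\label{lem:pl}
If $V$ is smooth and $\pi_\rho(U)>0$, then
$\E\inf_{z\in U}\Delta(z,X)\le\log(1/\pi_\rho(U))$.
\end{lemma}

\begin{proof}
Let $F(x)=\inf_{z\in U}\Delta(z,x)$ and $s\in(0,1)$. If $x=(1-s)y+sz$ with $z\in U$,
then
\[
 (1-s)V(y)+sV(z)-V(x)=(1-s)\Delta(y,x)+s\Delta(z,x)\ge sF(x).
\]
The Pr\'ekopa--Leindler inequality gives $\E e^{-sF(X)}\ge\pi_\rho(U)^s$. Hence
$\E(1-e^{-sF(X)})/s\le\log(1/\pi_\rho(U))$, and we let $s\downarrow0$.
\end{proof}

From now on $\Pi$ is an orthogonal projection of rank $k$ and $\Pi^\perp=I-\Pi$. We
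show that the gradients which lie close to the range of $\Pi$ contribute little
more than $k+\sqrt d$ to the perimeter. This may be viewed as a robust relative of
the subspace concentration of cone-volume measures \cite{BH}, which concerns
normals lying in a subspace. We treat strongly convex $V$ first.

\begin{lemma}\label{lem:key}
Let $a=\sqrt{t_0/2}$. If $V$ is smooth, $\nabla^2V\succeq I$ and
$\Sigma\succeq a^2I$, then
\[
 \per(I)\le\omega_d\bigl(k+\sqrt d+\per(\Pi^\perp)\bigr).
\]
\end{lemma}

\begin{proof}
We group the tangent planes of $V$ in question into finitely many clusters. Then
we construct a random set which is not too small and on average stays away from
each cluster, and we apply Lemma~\ref{lem:pl} to it.

Assume $\E X=0$ and put $\bar V=\E V(X)$. Let $q=CL/a\ge2$, where $C$ is chosen in
Step~3, and put
\[
 J=\bigl\lceil\sqrt{L/\log L}\,\bigr\rceil,\quad s_0=\frac a{16},\quad
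 \Gamma=\Bigl(\frac{\sqrt d}{s_0}\Bigr)^{1/J},\quad
 s_j=s_0q^{-j},\quad u_j=s_0\Gamma^j,\quad\delta=\frac{s_J}{16\Gamma}.
\]
Then $\log(1/\delta)\le C(J\log L+L/J)$, so $1/\delta\le\omega_d$.

\smallskip
\emph{Step 1: Tangent planes.}
If $\nabla V(x)\ne0$, let $\theta_x=\nabla V(x)/|\nabla V(x)|$ and
\[
 \ell_x(z)=\frac{V(x)+\ip{\nabla V(x)}{z-x}-\bar V}{|\nabla V(x)|}.
\]
The function $\ell_x$ is affine with gradient $\theta_x$, and
\begin{equation}\label{eq:breg}
 \Delta(z,x)=V(z)-\bar V-|\nabla V(x)|\,\ell_x(z).
\end{equation}
Define
\[
 W=\bigl\{x:\ |\nabla V(x)|\ge64\sqrt d/a,\ \ |\Pi^\perp\theta_x|\le\delta,\ \
 \ell_x(0)\ge-\sqrt d\bigr\}.
\]
The function $\bar V-V(x)+\ip{\nabla V(x)}x$, which equals
$-|\nabla V(x)|\ell_x(0)$, is at least $\bar V-V(0)\ge0$ and has mean $d$. Treating
the three conditions separately, we obtain
\begin{equation}\label{eq:outside}
 \int_{W^c}|\nabla V|\dint\pi_\rho
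 \le\frac{64\sqrt d}a+\frac{\per(\Pi^\perp)}\delta+\sqrt d.
\end{equation}
It remains to bound the integral over $W$.

\smallskip
\emph{Step 2: Clusters and their depth.}
For $x\in W$ and $s>0$ put
\[
 g_{x,s}=\sup\{\ell_y:\ y\in W,\ |\theta_y-\theta_x|\le s\},\qquad
 \lambda(x,s)=-\E g_{x,s}(X).
\]
By \eqref{eq:breg} and (F2),
\begin{equation}\label{eq:h}
 \ell_x\le g_{x,s}\le h:=\frac{a}{64\sqrt d}\,(V-\bar V)_+,\qquad
 \E h(X)\le\frac a{64}.
\end{equation}
In particular $\lambda(x,s)\le\sqrt d$. Furthermore,
\begin{equation}\label{eq:dec}
 g_{x,s}=-\lambda(x,s)+\ip{\theta_x}{\cdot}+\phi_{x,s},
\end{equation}
where $\phi_{x,s}$ is $s$-Lipschitz and has mean zero.

Take $g=g_{x,s_0}$ and $\lambda=\lambda(x,s_0)$. By (F1) we have
$\E|\ip{\theta_x}X|\ge a/4$, and by (F4) we have $\E|\phi_{x,s_0}(X)|\le a/16$.
Since $g+\lambda$ has mean zero,
\[
 \frac{3a}{16}\le\E|g(X)+\lambda|=2\,\E(g(X)+\lambda)_+\le\frac a{32}+2\lambda_+.
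\]
Therefore
\begin{equation}\label{eq:depth}
 \lambda(x,s_0)\ge a/16=u_0\qquad\text{for all }x\in W.
\end{equation}

\smallskip
\emph{Step 3: There are few clusters of small depth.}
Let $u\ge u_0$. Let $x_1,\dots,x_N\in W$ satisfy $\lambda(x_i,s)\le u$, and assume
that the vectors $\theta_{x_i}$ have mutual distances larger than $qs$. We claim
that
\begin{equation}\label{eq:count}
 \log N\le4u^2/s^2.
\end{equation}
To see this we combine Sudakov's inequality with concentration, as in Talagrand's
proof of the majorizing measure theorem \cite{Ta}. Apply (F5) to $\Sigma^{-1/2}X$
and $F(y)=\max_i\ip{\theta_{x_i}-\theta_{x_1}}{\Sigma^{1/2}y}$, and then apply
Sudakov's inequality. If the constant in $q$ is large enough, this gives
\[
 \E\max_i\ip{\theta_{x_i}}X\ge\frac cL\,\E\max_i\ip{\Sigma^{1/2}\theta_{x_i}}\xi
 \ge\frac cL\,aqs\sqrt{\log N}\ge3s\sqrt{\log N}.
\]
By (F4) we have $\E\max_i(-\phi_{x_i,s}(X))\le s\sqrt{2\log N}$. Now \eqref{eq:h}
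and \eqref{eq:dec} yield
\[
 u\ge\E h(X)\ge\E\max_ig_{x_i,s}(X)\ge-u+s\sqrt{\log N},
\]
which proves \eqref{eq:count}.

\smallskip
\emph{Step 4: Choice of scales.}
For $x\in W$ let $j(x)$ be the smallest $j\in\{1,\dots,J\}$ with
$\lambda(x,s_j)\le u_j$. It exists because $u_J=\sqrt d$. Put
$W_j=\{x\in W:j(x)=j\}$. For $x\in W_j$ we have $\lambda(x,s_{j-1})\ge u_{j-1}$, by
minimality if $j>1$ and by \eqref{eq:depth} if $j=1$.

Choose a maximal set of points $y\in W_j$ whose vectors $\theta_y$ have mutual
distances larger than $s_{j-1}=qs_j$. Let $\mathcal H_j$ consist of the
corresponding functions $g_{y,s_{j-1}}$. By \eqref{eq:count} and maximality,
\begin{enumerate}[(i)]
\item $|\mathcal H_j|\le\exp(4u_j^2/s_j^2)$;
\item $\E g(X)\le-u_{j-1}$ for every $g\in\mathcal H_j$;
\item for every $x\in W_j$ there is $g\in\mathcal H_j$ with $\ell_x\le g$.
\end{enumerate}

\smallskip
\emph{Step 5: The random set.}
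Let $Y=\Pi(X+\delta\xi)$. Denote by $\nu_Y$ the conditional distribution of $X$
given $Y$, and by $\nu_Y(g)$ the integral of $g$. The potential of $\nu_Y$ has
Hessian $\succeq H:=I+\delta^{-2}\Pi$, and $|H^{-1/2}\theta_x|^2\le2\delta^2$ for all
$x\in W$. Hence (F4) gives, for $g\in\mathcal H_j$,
\[
 \nu_Y\bigl(\{g>\nu_Y(g)+u_{j-1}/2\}\bigr)
 \le\exp\Bigl(-\frac{u_{j-1}^2}{16\delta^2}\Bigr)
 \le\exp\Bigl(-\frac{16u_j^2}{s_j^2}\Bigr).
\]
By (i) and $u_j/s_j\ge2^j$, the sum of these probabilities over all $j$ and
$g\in\mathcal H_j$ is less than $1/4$. Let $U_Y$ be the set of all $z$ with
\[
 |V(z)-\bar V|\le4\nu_Y(|V-\bar V|),\qquad
 g(z)\le\nu_Y(g)+u_{j-1}/2\quad(1\le j\le J,\ g\in\mathcal H_j).
\]
Then $\nu_Y(U_Y)\ge1/2$. The data processing inequality for the relative entropy
gives
\[
 \tfrac12\log(1/\pi_\rho(U_Y))\le\mathrm{KL}(\nu_Y\,\|\,\pi_\rho)+\log2.
\]
The mean of this relative entropy is the mutual information of $X$ and $Y$. It is
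at most $\frac k2\log(1+\delta^{-2})$, since $\Sigma\preceq I$ by (F4). Thus
\begin{equation}\label{eq:size}
 \E\log(1/\pi_\rho(U_Y))\le k\log(1+\delta^{-2})+2.
\end{equation}

Fix $x\in W_j$ and take $g$ from (iii). By \eqref{eq:breg},
\[
 \inf_{z\in U_Y}\Delta(z,x)\ge-4\nu_Y(|V-\bar V|)
 -|\nabla V(x)|\bigl(\nu_Y(g)+u_{j-1}/2\bigr).
\]
By (F2) and (ii), the mean of the right-hand side with respect to $Y$ is at least
$-4\sqrt d+u_0|\nabla V(x)|/2$. We integrate over $x\in W$ and use $\Delta\ge0$ for
$x\notin W$. Lemma~\ref{lem:pl}, applied for each value of $Y$, and
\eqref{eq:size} then give
\[
 \frac a{32}\int_W|\nabla V|\dint\pi_\rho\le4\sqrt d+k\log(1+\delta^{-2})+2.
\]
Together with \eqref{eq:outside} this proves the lemma.
\end{proof}

\begin{theorem}\label{thm:sub}
Let $\rho$ be an isotropic log-concave density on $\R^d$ and let $\Pi$ be an
orthogonal projection of rank $k$. Then
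\[
 \per(I)\le\omega_d\bigl(k+\sqrt d+\per(\Pi^\perp)\bigr).
\]
\end{theorem}

\begin{proof}
Replacing $X$ by $\sqrt{1-s^2}\,X+s\xi$ preserves isotropy and log-concavity, and
it increases $\per(\Pi^\perp)$ at most by the factor $(1-s^2)^{-1/2}$. By lower
semicontinuity as $s\downarrow0$, we may thus assume that $V$ is smooth.

Let $\rho_T=e^{-V_T}$ be the conditional density of $X$ given
$T=t_0X+\sqrt{t_0}\,\xi$. This is Eldan's stochastic localization \cite{El} at time
$t_0$. We have $\nabla^2V_T\succeq t_0I$ and
$\nabla V_T(X)=\nabla V(X)-\sqrt{t_0}\,\xi$, so
\[
 \E\per_{\rho_T}(\Pi^\perp)\le\per_\rho(\Pi^\perp)+\sqrt d.
\]
By (F6) and Markov's inequality, with probability at least $0.98$ the covariance
matrix of $\rho_T$ is $\succeq I/2$ and $\per_{\rho_T}(\Pi^\perp)$ is at most $100$
times this bound. In that event Lemma~\ref{lem:key} applies to the image of
$\rho_T$ under $x\mapsto\sqrt{t_0}\,x$. This map multiplies all perimeters by
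$t_0^{-1/2}\ge1$. Hence, with a larger constant in $\omega_d$,
\[
 \per_{\rho_T}(I)\le b:=\omega_d\bigl(k+\sqrt d+\per_\rho(\Pi^\perp)\bigr)
 \qquad\text{with probability at least }0.98.
\]

To return to $\rho$, consider
\[
 O_\rho(h)=\int\min\{\rho(x),\rho(x+h)\}\dint x
 =1-\frac12\int|\rho(x+h)-\rho(x)|\dint x.
\]
Since $\rho=\E\rho_T$, we have $O_\rho\ge\E\,O_{\rho_T}$. By \eqref{eq:shift} it
follows that $\E\,O_\rho(\xi'/(50b))\ge0.98\cdot0.99>0.97$. On the other hand,
$O_\rho$ is log-concave by the Pr\'ekopa--Leindler inequality, and
$O_\rho(sh)=1-s\|h\|_\rho/2+o(s)$ as $s\downarrow0$. Therefore
$O_\rho(h)\le\exp(-\|h\|_\rho/2)$.

Thus $N=\|\xi'\|_\rho/(50b)$ satisfies $\E(1-e^{-N/2})\le0.03$. Minkowski's
inequality and \eqref{eq:shift} give $\E N^2\le\frac\pi2(\E N)^2$. By the
Paley--Zygmund inequality, $\Pr(N\ge\E N/2)\ge1/(2\pi)>0.15$. Hence
$1-e^{-\E N/4}\le1/5$, and so $\E N\le1$. By \eqref{eq:shift} this implies
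$\per_\rho(I)\le63b$.
\end{proof}

\begin{corollary}\label{cor:per}
For every $\rho\in\mathcal V_{r,R,\kappa}$ we have
\[
 \per(\Sigma)\le S_*:=\min\{\omega_dD^{2/3},\,44d\}.
\]
\end{corollary}

\begin{proof}
The second bound is part of Lemma~\ref{lem:inr}. Let
$k=\min\{d,\lfloor D^{2/3}\rfloor\}$, and let $\Pi$ project onto eigenvectors for
the $k$ largest eigenvalues of $\Sigma$. By (b$'$) the remaining eigenvalues, if
any, are at most $4R^2D^{-2/3}$. Theorem~\ref{thm:sub} for $\Sigma^{-1/2}(X-\E X)$
and Lemma~\ref{lem:inr} give
\[
 \per(\Sigma)\le\omega_d\bigl(k+\sqrt d+\per(\Sigma\Pi^\perp)\bigr)
 \le\omega_d\bigl(k+\sqrt d+2RD^{-1/3}\cdot11d/r\bigr)\le24\,\omega_dD^{2/3}.
\]
The factor $24$ is absorbed into $\omega_d$.
\end{proof}

\emph{Example of a cone over an isotropic body.}
Let $k\ge2$ and $d=\lceil k^{3/2}\rceil$. Let $K_0\subset\R^k$ be a convex body
whose uniform distribution is isotropic. Then $B_k\subset K_0\subset(k+1)B_k$, see
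\cite{KLS}. Let $\rho$ be constant on the convex body
\[
 K=\{(y,z)\in\R^k\times\R^{d-k}:\ |z|\le1,\ y\in(1-|z|)K_0\}.
\]
A uniform point of $K$ has the form $(UY,Z)$, where $U=1-|Z|$ has the beta
distribution with parameters $k+1$ and $d-k$, and $Y$ is uniform on $K_0$ and
independent of $Z$. Hence
\[
 \E U^{-1}=\frac dk,\qquad
 \frac{k^2}{d^2}\le\E U^2=\frac{(k+1)(k+2)}{(d+1)(d+2)}\le\frac{4k^2}{d^2}.
\]
It follows that $\tr\Sigma\le1+4k^3/d^2\le5$, so (b$'$) holds with $R=2$. Condition
(d) holds with $r=1/2$. For (c) we take as $G$ the same body with $B_k$ in place of
$K_0$, and $\kappa=(k+1)^k$. Thus $\rho\in\mathcal V_{1/2,2,\kappa}$ and $D=4d$.

Now let $K_0=[-\sqrt3,\sqrt3]^k$, whose ratio of surface area and volume is
$k/\sqrt3$. If $\Pi$ projects onto $\R^k$, then
$\per(\Pi)=\E U^{-1}\cdot k/\sqrt3=d/\sqrt3$ and $\Sigma\succeq(k/d)^2\Pi$.
Therefore $\per(\Sigma)\ge k/\sqrt3\ge cD^{2/3}$. So Corollary~\ref{cor:per} is
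sharp up to the factor $\omega_d$.

\section{In-and-Out algorithm}\label{sec:alg}

We use the In-and-Out algorithm \cite{KVZ}, an implementation of the proximal
sampler \cite{LST}, in the lifted form of \cite{KV25}. Its state space is the
convex set
\[
 \mathcal E=\{(x,y)\in\R^d\times\R:\ \rho(x)\ge e^{-y}\}.
\]
Let $\mu$ be the probability measure on $\mathcal E$ with density $e^{-y}$. It is
the distribution of $(X,V(X)+\zeta)$, where $\zeta$ is an independent standard
exponential variable.

The parameters are a matrix $H\succ0$ and numbers $S\ge\sqrt d$ and
$\eta\in(0,1/100]$. Put $b=\eta/6$ and $\Lambda=\diag((\eta/(2S))^2H,\,b^2)$, and let
$e_{d+1}$ be the last unit vector. A transition from $z\in\mathcal E$ has two
parts.
\begin{enumerate}
\item Draw $w$ from the normal distribution $N(z-b^2e_{d+1},\Lambda)$.
\item Draw independent points from $N(w,\Lambda)$ until one of them lies in
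 $\mathcal E$. This point is the next state.
\end{enumerate}
Each trial in the second part needs one value of $\rho$. We call $(H,S)$
\emph{admissible} if
\[
 \Sigma\preceq C_0H\qquad\text{and}\qquad\per(H)\le S.
\]

Part (i) of the next theorem is essentially known, see \cite{CCSW,KO,KV26a}. For
uniform distributions, Vempala and Wibisono \cite{VW} control the number of trials
by the ratio of surface area and volume. Part (ii) is a statement of this type for
log-concave densities.

\begin{theorem}\label{thm:chain}
Let $(H,S)$ be admissible and let $P$ be the transition kernel defined above.
\begin{enumerate}[(i)]
\item The kernel $P$ is reversible with respect to $\mu$, and $\gap(P)\ge1/\tau$
 with $\tau=\tau(S,\eta)=\lceil CLS^2\eta^{-2}\rceil$.
\item Let the initial distribution be $\mu$ and let $\beta\in(0,1)$. With
 probability at least $1-\beta$, the first $n$ steps need at most
 $(4n/\beta)^{1+30\eta}$ values of $\rho$.
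\end{enumerate}
\end{theorem}

\begin{proof}
Let $Z$ have distribution $\mu$ and let $W$ be drawn from $Z$ as in the first part.
If $\varphi_\Lambda$ is the density of $N(0,\Lambda)$, then $(Z,W)$ has the density
\begin{equation}\label{eq:joint}
 \ind_{\mathcal E}(z)\,e^{-z_{d+1}}\varphi_\Lambda(w-z+b^2e_{d+1})
 =e^{-w_{d+1}-b^2/2}\,\ind_{\mathcal E}(z)\,\varphi_\Lambda(z-w).
\end{equation}
So the second part samples the conditional distribution of $Z$ given $W$.
Consequently $P=TT^*$, where $Tg(z)=\E[g(W)\mid Z=z]$. In particular $P$ is
reversible.

(i) We work in the coordinates $\Lambda^{-1/2}z$. The norm of a positive
semidefinite block matrix is at most the sum of the norms of its diagonal blocks.
By admissibility and (F2), the covariance matrix of $Z$ thus has norm at most
$4C_0S^2\eta^{-2}+(d+1)b^{-2}$. By (F3), the measure $\mu$ satisfies a Poincar\'e
inequality with a constant $C_P\le CLS^2\eta^{-2}$.

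In these coordinates $W-Z$ is a shifted standard Gaussian vector. For bounded $g$,
Gaussian partial integration and the Cauchy--Schwarz inequality give
$|\nabla Tg(z)|^2\le\Var(g(W)\mid Z=z)$. Hence
\[
 \Var Tg(Z)\le C_P\bigl(\Var g(W)-\Var Tg(Z)\bigr).
\]
This shows $\|P-\mu\|_{L_2\to L_2}\le C_P/(1+C_P)$.

(ii) Let $\alpha(w)=\int_{\mathcal E}\varphi_\Lambda(z-w)\dint z$ be the probability
that a trial succeeds. The first trial point is $Z+(h,s)$, where
$(h,s)\in\R^d\times\R$ is independent of $Z$ and has distribution
$N(-b^2e_{d+1},2\Lambda)$. For fixed $(h,s)$, the probability of leaving
$\mathcal E$ is at most the total variation distance between $\mu$ and its
translate by $(h,s)$. The translations by $(h,0)$ and $(0,s)$ lead to the distances
$\frac12\int|\rho(x+h)-\rho(x)|\dint x$ and $1-e^{-|s|}$ at most. By
\eqref{eq:shift},
\begin{equation}\label{eq:rej}
 \E(1-\alpha(W))\le\tfrac12\E\|h\|_\rho+\E|s|\le\eta/2+3b=\eta.
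\end{equation}
For $u\ge0$ define
\[
 M(u)=\E\,\frac{\ind\{\alpha(W)\ge e^{-u}\}}{\alpha(W)}
 =\int\ind\{\alpha(w)\ge e^{-u}\}\,e^{-w_{d+1}-b^2/2}\dint w,
\]
where we used \eqref{eq:joint}. By the Pr\'ekopa--Leindler inequality $\alpha$ is
log-concave, and then so is the non-decreasing function $M$. From \eqref{eq:rej} we
get
\[
 M(1)\ge1-2\eta\ge e^{-3\eta},\qquad M(2)\le1+e^2\eta\le e^{8\eta}.
\]
Log-concavity now implies $M(u)\le2e^{11\eta u}$ for all $u\ge0$.

Put $q=22\eta$. Given $W$, the number $N$ of trials has mean $1/\alpha(W)$. By
Jensen's inequality,
\[
 \E N^{1-q}\le\E\,\alpha(W)^{q-1}=\int_0^\infty qe^{-qu}M(u)\dint u\le4.
\]
If $N_i$ is the number of trials in step $i$, then
$\E(N_1+\dots+N_n)^{1-q}\le4n$ by subadditivity. The assertion follows from
Markov's inequality and $1/(1-q)\le1+30\eta$.
\end{proof}

The starting points are produced by hit-and-run. From a point $x$, this chain
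chooses a uniform direction $u$ and moves to $x+su$, where $s$ has a density
proportional to $\varphi(s)=\rho(x+su)$.

\begin{lemma}\label{lem:start}
Let $\beta\in(0,1/2)$, and let $\rho$ belong to $\mathcal U_{r,R,\kappa}$ or
$\mathcal V_{r,R,\kappa}$. A point whose distribution has total variation distance
at most $\beta$ from $\mu$ can be generated at the cost
$CD^2[\log(\kappa D/\beta)]^p$. If only values of $\rho$ may be used, the same holds
with $p+1$ in place of $p$.
\end{lemma}

\begin{proof}
It suffices to approximate $\pi_\rho$ and to append the coordinate
$-\log\rho(x)+\zeta$. By (c), the uniform distribution on $G$ is at most
$\kappa\pi_\rho$. Lov\'asz and Vempala \cite[Theorem~1.1]{LV06} proved that, from such
a start, hit-and-run is within $\beta/2$ of $\pi_\rho$ after
$n_0=\lceil CD^2[\log(\kappa D/\beta)]^p\rceil$ steps; see
\cite[Theorems~2 and~3]{Ru} for the two classes. This is the first assertion.

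For the second, replace $\varphi$ by the step function $\tilde\varphi$ which equals
$a_j=\varphi(jh)$ on $[jh,(j+1)h)$ for $-N\le j<N$ and vanishes elsewhere. Since
$\varphi$ is unimodal, the total variation distance of the two normalized densities
is at most
\[
 \frac{\int|\varphi-\tilde\varphi|}{\int\varphi}
 \le\frac{2h\sup\varphi+\int_{|s|\ge Nh}\varphi}{\int\varphi}.
\]
If $x$ has distribution $\pi_\rho$, then $2\sup\varphi/\int\varphi$ has mean
$\|u\|_\rho\le11d/r$, and the squared length of a step has mean at most $16R^2$. The
distribution of the exact chain is at most $\kappa\pi_\rho$ at all times. Hence the
two chains can be coupled so that they agree for $n_0$ steps, except with
probability
\[
 n_0\kappa\bigl(11dh/r+16R^2(Nh)^{-2}\bigr).
\]
We can choose $h$ and $N$ such that this is at most $\beta/4$ and
$\log N\le C\log(\kappa D/\beta)$.

The sequence $(a_j)$ is log-concave with $a_0>0$. Bisection finds its support and a
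maximizer $j^*$ with $\mathcal O(\log N)$ values of $\rho$. We then use a dyadic
envelope, compare \cite{CGLLR}: we bound $a_j$ by $a_{j^*\pm2^i}$ when
$2^i\le\pm(j-j^*)<2^{i+1}$. This envelope needs $\mathcal O(\log N)$ values and has
mass at most $2\sum_ja_j$. Thus $\lceil\log_2(4n_0/\beta)\rceil$ rounds of rejection
sampling fail with probability at most $\beta/(4n_0)$. If this happens, or if a point
outside $K$ is reached, we report a failure. Both events are covered by the error
probabilities above.
\end{proof}

\section{Main results}\label{sec:main}

We first define the algorithm. As in the rounding method of Jia, Laddha, Lee and
Vempala \cite{JLLV}, see also \cite{LPST}, a rough covariance estimate makes
sampling cheaper, and this pays for a better estimate. We stop once
Corollary~\ref{cor:per} shows that the estimate is good enough, which can be long
before an isotropic position is known.

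Let $m$ be the smallest non-negative integer with $2^m\ge D^2/S_*^2$, and put
\[
 \beta=\frac1{40(m+1)},\qquad
 S_j=\frac1\beta\Bigl(S_*+\frac{22D}{\sqrt{\beta2^j}}\Bigr),\qquad H_0=4R^2I.
\]
A \emph{run} consists of the following stages. Each stage starts at a new,
independent point from Lemma~\ref{lem:start}.
\begin{enumerate}
\item For $j=1,\dots,m$ use In-and-Out with $H_{j-1}$, $S_{j-1}$ and
 $\eta=1/(100\log D)$. With $\tau=\tau(S_{j-1},\eta)$, perform $n=10\tau2^j$ steps.
 Compute $H_j$ by \eqref{eq:H} from the $2^j$ points in $\R^d$ given by every
 $(10\tau)$th state. Allow at most $(4n/\beta)^{1+30\eta}$ trials.
\item Use In-and-Out with $H_m$, $S_m$ and $\eta=1/(100\log(D/\eps))$. Perform
 $n=\lceil160\,\tau(S_m,\eta)\,\eps^{-2}\rceil$ steps and return the average of
 $f(x)$ over the $n$ states $(x,y)$. Allow at most $(80n)^{1+30\eta}$ trials.
\end{enumerate}
If a starting point fails or the allowed trials are used up, the run returns $0$.
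Finally, $M_\eps(f,\rho)$ is the median of $N$ independent runs, where $N$ is the
smallest odd integer with $N\ge8\log(6\eps^{-2})$. For this standard use of the
median see \cite{NP}. The parameters depend only on $d$, $r$, $R$, $\kappa$ and
$\eps$.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1/2)$, $D=dR/r\ge3$ and $\|f\|_\infty\le1$. Let either
$\rho\in\mathcal U_{r,R,\kappa}$ and $p=3$, or $\rho\in\mathcal V_{r,R,\kappa}$ and
$p=5$. Then
\[
 e(M_\eps(f,\rho))\le\eps,
\]
and the cost of $M_\eps$ is always at most
\[
 CD^2[\log D]^8[\log\kappa]^p\log\eps^{-1}
 +C\min\{\omega_dD^{4/3},d^2\}\,[\log D]^6\,\eps^{-2}[\log\eps^{-1}]^3.
\]
If only values of $f$ and $\rho$ may be used, the same holds with $p+1$ in place of
$p$.
\end{theorem}

\begin{proof}
\emph{Error.} We have $S_j\ge S_*\ge\sqrt d$ for all $j$. The pair $(H_0,S_0)$ is
admissible, since $\Sigma\preceq H_0$ and $\per(H_0)\le22D$ by Lemma~\ref{lem:inr}.

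Condition on the first $j-1$ stages, suppose that $(H_{j-1},S_{j-1})$ is
admissible, and consider stage $j\le m$. At the expense of a probability $\beta$ we
may assume that it starts with distribution $\mu$. We examine the chain without the
limit on the trials. By Theorem~\ref{thm:chain}, it exceeds this limit with
probability at most $\beta$, and $\gap(P^{10\tau})\ge1-e^{-10}$. By
Lemma~\ref{lem:cov}, the inequality $\Sigma\preceq C_0H_j$ fails with probability at
most $2\beta$. Furthermore $\E H_j\preceq\Sigma+4R^2(\beta2^j)^{-1}I$. Concavity and
subadditivity of the perimeter, Corollary~\ref{cor:per} and Lemma~\ref{lem:inr} give
\[
 \E\per(H_j)\le\per(\Sigma)+\frac{2R}{\sqrt{\beta2^j}}\per(I)\le\beta S_j.
\]
So $\per(H_j)>S_j$ has probability at most $\beta$. Altogether, stage $j$ produces
an admissible pair $(H_j,S_j)$ except with probability $5\beta$.

Now let $(H_m,S_m)$ be admissible. In the last stage the start again accounts for a
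probability $\beta$. The limit on the trials is exceeded with probability at most
$1/20$. By \eqref{eq:var}, the average differs from $A(f,\rho)$ by more than
$\eps/2$ with probability at most $8\tau/(n\eps^2)\le1/20$. Hence a run misses
$A(f,\rho)$ by more than $\eps/2$ with probability at most
$5(m+1)\beta+1/10<1/4$. By Hoeffding's inequality, the median does so with
probability at most $e^{-N/8}\le\eps^2/6$. All outputs lie in $[-1,1]$, and therefore
\[
 e(M_\eps(f,\rho))^2\le\eps^2/4+4\eps^2/6\le\eps^2.
\]

\emph{Cost.} The numbers $m+1$, $1/\beta$ and $L$ are at most $C\log D$. By
Lemma~\ref{lem:start}, the starting points of one run cost at most
$CD^2[\log D]^7[\log\kappa]^p$, with $p+1$ in place of $p$ if only function values
are used.

For $1\le j\le m$ we have $2^j\le2D^2/S_*^2$, and so $2^jS_{j-1}^2\le C\beta^{-3}D^2$.
Thus stage $j$ has $n\le CD^2[\log D]^6$ steps. Since $4n/\beta\le CD^3$, our choice
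of $\eta$ gives $(4n/\beta)^{30\eta}\le C$. The $m$ stages together therefore use at
most $CD^2[\log D]^8$ values of $\rho$.

Finally $S_m\le23\beta^{-3/2}S_*$, so the last stage has
\[
 n\le CS_*^2\,[\log D]^4[\log(D/\eps)]^2\,\eps^{-2}\le C(D/\eps)^3
\]
steps. Hence $(80n)^{30\eta}\le C$, and this stage uses at most $Cn$ values of $f$
and $\rho$. We add the three contributions, insert
$S_*^2\le C\min\{\omega_dD^{4/3},d^2\}$ and multiply by $N\le C\log\eps^{-1}$.
\end{proof}

Theorem~\ref{thm:main} proves \eqref{eq:new}. Condition (c) and the number $\kappa$
enter only through Lemma~\ref{lem:start}, so any other method for the starting
points may be substituted. We have not tried to optimize the constants or the
powers of the logarithms.

\medskip
\emph{Example of a cone revisited.}
Let $K_0\subset\R^k$ be any isotropic convex body and let $f_0\colon K_0\to[-1,1]$.
Take the body $K\subset\R^d$ of Section~\ref{sec:dens}, for which
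$D=4\lceil k^{3/2}\rceil$ and $\log\kappa=k\log(k+1)$. Put
$f(y,z)=f_0(y/(1-|z|))$ for $|z|<1$, and $f(y,z)=0$ otherwise. Then $A(f,\ind_K)$ is
the mean of $f_0$ over $K_0$. A value of $f$ or $\ind_K$ requires at most one value
of $f_0$ or $\ind_{K_0}$, and the set $G$ does not depend on $K_0$.

Suppose that, for some $\alpha<4/3$ and up to logarithms of $D$ and $\eps^{-1}$, the
problem on $\mathcal V_{r,R,\kappa}$ could be solved with
$\mathrm{poly}(D,\log\kappa)+D^\alpha\eps^{-2}$ function values. Then integration
over every isotropic convex body in $\R^k$ would be possible with
\[
 \mathrm{poly}(k)+k^{3\alpha/2}\,\eps^{-2}
\]
function values, up to logarithms, where $3\alpha/2<2$. The exponent $4/3$ is
therefore optimal unless the quadratic bound can be improved for all isotropic
bodies. Lower bounds for the related problems of sampling and rounding are proved
in \cite{Ve,LPST}. We do not know whether $\omega_d$ can be replaced by a power of
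$\log d$, or whether the term $D^2$ in \eqref{eq:new} is needed when $R/r$ is
constant.

\end{document}
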